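# Asymptotically Sharp Limits to the Monotonicity of the Lasso Path in Incoherent Dictionaries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $A$ be an $(n,m)$-matrix with $m>n$, unit-norm columns, and mutual coherence $M$. Fuchs showed that once the optimum of the $\ell_1$-penalized least-squares criterion has fewer than $\frac12(1+1/M)$ nonzero entries, increasing the penalty never increases their number. We ask how far a well-chosen dictionary can extend this monotone behavior, and we answer in the regime $M\ln m\to0$.**

**The critical redundancy $m/n$ is $1+(1+o(1))M$. There are dictionaries with $m=(1+M)n$ that are monotone for every observation and at every sparsity level. If instead $m\ge(1+(1+\epsilon)M)n$ for a fixed $\epsilon>0$, every dictionary in this regime loses monotonicity, for some observations, at a level of at most $(1+o(1))\sqrt{nm/(m-n)}$. This level is attained, including its constant, when $n$ is a power of four and $n\ll m\ll n^2$. In that range the best guarantee given by Fuchs's bound can be improved by a factor of two and by no more.**

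***Index Terms*—Basis pursuit, homotopy, Lasso, mutual coherence, redundant dictionaries, Welch bound.**

## I. Introduction

A standard way to represent a vector $b$ with few columns of a redundant dictionary $A$ is to solve

$$\min_x\ \tfrac12\|Ax-b\|_2^2+h\|x\|_1,\qquad h>0, \tag{QP}$$

also known as the Lasso, or its limit as $h$ tends to zero,

$$\min_x\ \|x\|_1\quad\text{subject to}\quad Ax=b. \tag{LP}$$

The parameter $h$ is meant to control the number $\|x(h)\|_0$ of nonzero entries in the optimum $x(h)$ of (QP). A larger $h$ may nevertheless give a larger number. Fuchs [1, Sec. IV] proved that this cannot happen once

$$\|x(h)\|_0<\frac12\Big(1+\frac1M\Big), \tag{1}$$

where $M$ is the mutual coherence of $A$. He also pointed out that (1) is merely sufficient, so the monotone behavior may set in earlier.

We determine how much earlier it can set in. For recovery by (LP), bound (1) is very pessimistic: it is of order at most $\sqrt n$ when $m=2n$, whereas good dictionaries of that size recover all vectors with up to a constant times $n$ nonzero entries [2]. One might hope for a similar gain here, and even for redundant incoherent dictionaries that are monotone along the whole path.

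Both hopes fail when $M\ln m\to0$. If such a dictionary is monotone along every path, then

$$\frac mn\le1+(1+o(1))M.$$

If its redundancy is larger, monotonicity already fails at a level of at most $(1+o(1))\sqrt{nm/(m-n)}$. No assumption of randomness, tightness, or restricted isometry is made on $A$. Two constructions show that neither leading constant can be lowered.

The main difficulty is that it is not enough to find a signed support that violates the separability condition used in [1]. Beyond (1), the support may never be visited by any path, and the violation is then harmless. We therefore need a violation on a set of columns on which (LP) succeeds, at sizes where coherence says nothing about (LP). We obtain it by showing that the absence of such violations forces (LP) to succeed on larger and larger random sets.

Section II fixes the problem. Section III relates monotonicity to separability. Section IV analyzes random sets of columns, and Section V proves the bound and gives the two constructions. Section VI compares the results with earlier work and lists what remains open.

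## II. Problem Formulation

### A. Dictionaries

The real $(n,m)$-matrix $A$, with $m>n$, has columns or atoms $a_j$ of unit Euclidean norm. Its mutual coherence is $M=\max_{i\ne j}|a_i^Ta_j|$.

For a set $S$ of indices, $A_S$ is the corresponding submatrix, $G_S=A_S^TA_S$, and $P_S$ is the orthogonal projector onto the range of $A_S$. We write $S+j$ for $S\cup\{j\}$. When $A_S$ has full column rank, we set $A_S^+=G_S^{-1}A_S^T$ and

$$w(S,j)=A_S^+a_j .$$

The entries $w_i(S,j)$ are indexed by $i\in S$. For empty $S$, this vector is empty and $P_S=0$.

### B. Rebounds

*Definition 1:* The dictionary $A$ has a *rebound at level $p$* if there are $b$ and $0<h<h'$ such that (QP) has a unique optimum at both $h$ and $h'$, and

$$p=\|x(h)\|_0<\|x(h')\|_0 .$$

We denote by $\kappa(A)$ the lowest level of a rebound, and set $\kappa(A)=\infty$ if there is none.

Uniqueness is required so that a rebound is never an artifact of the choice among several optima. In this notation, the result of [1] gives $\kappa(A)\ge\frac12(1+1/M)$. We seek upper bounds on $\kappa(A)$.

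## III. Separability and Rebounds

### A. Optimality Conditions

We recall the conditions from [1], [3]. A point $x$ with residual $r=b-Ax$ is an optimum of (QP) if and only if

$$a_j^Tr=h\,\mathrm{sign}(x_j)\ \text{ if }x_j\ne0,\qquad |a_j^Tr|\le h\ \text{ otherwise}. \tag{2}$$

All optima have the same residual. The optimum is therefore unique if the atoms with $|a_j^Tr|=h$ are linearly independent.

### B. Sets Recovered by (LP)

For a set $T$, define

$$\nu(T)=\max\{\|z_T\|_1:\ Az=0,\ \|z\|_1\le1\}.$$

The inequality $\nu(T)<1/2$ is the null space property. It holds if and only if every $x_o$ supported in $T$ is the unique optimum of (LP) for $b=Ax_o$ [2, Ch. 4]. Since $Az=0$ implies $z_j=-\sum_{i\ne j}(a_j^Ta_i)z_i$, we have

$$\nu(T+j)\le\nu(T)+M. \tag{3}$$

The following fact is standard.

*Lemma 1:* If $\nu(T)<1/2$, then $A_T$ has full column rank. Moreover, for each $s\in\{\pm1\}^T$ there is a vector $c$ with $A_T^Tc=s$ and $|a_i^Tc|<1$ for all $i\notin T$.

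*Proof:* Every null vector $z$ satisfies $\|z_T\|_1\le\theta\|z_{T^c}\|_1$, where $\theta=\nu(T)/(1-\nu(T))<1$. This gives the rank statement. It also shows that $z_{T^c}\mapsto-s^Tz_T$ is a well-defined linear form on $\{z_{T^c}:Az=0\}$, of norm at most $\theta$ with respect to $\ell_1$. By the Hahn–Banach theorem, the form is represented by some $u$ with $\|u\|_\infty\le\theta$. The vector $(s,u)$ is orthogonal to the null space of $A$, so it equals $A^Tc$ for some $c$. □

### C. Separability Conditions

The separability condition of [1], [3] for a support $S$ with signs $s$ is $|s^Tw(S,j)|<1$ for all $j\notin S$. The next lemma is the argument of [1, Sec. IV] in the form we need.

*Lemma 2:* Let $x$ be an optimum at $h_0$ with support $S$ and signs $s$, and let $A_S$ have full column rank. Suppose that $|s_{S'}^Tw(S',j)|<1$ for all $S'\subseteq S$ and $j\notin S'$. Then for every $h>h_0$ the optimum is unique and its support lies in $S$.

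*Proof:* Consider the point equal to $x_S-(h-h_0)G_S^{-1}s$ on $S$ and to zero elsewhere. Its residual has correlations $hs$ on $S$. Each other correlation changes from its value at $h_0$ by $(h-h_0)s^Tw(S,j)$, so its absolute value is strictly below $h$. By (2), this point is the unique optimum up to and including the first $h$ at which a component vanishes. We then repeat the argument with the smaller support, until the support is empty. □

For a converse, the support has to be reachable.

*Definition 2:* A pair $(S,j)$ with $j\notin S$ is an *obstruction of size $|S|$* if

$$\nu(S+j)<\tfrac12\qquad\text{and}\qquad\|w(S,j)\|_1>1 .$$

*Lemma 3:* Let $(S,j)$ be an obstruction.

1) A rebound at level $|S|$ occurs for all $b$ in a nonempty open set.
2) There is an $x_o$ with support $S$ that (LP) recovers from $b=Ax_o$, while for no $h>0$ does an optimum of (QP) have the support and signs of $x_o$.

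*Proof:* Choose $s\in\{\pm1\}^S$ with $s^Tw(S,j)>1$, and put $d=A_SG_S^{-1}s$, so that $a_j^Td>1$. Let $T=S+j$ and $\tilde s=(s,1)$. Take $c$ from Lemma 1 for $T$ and $\tilde s$, set $b=A_Ss+c$, and let $\tau>0$ be small.

At $h=1-\tau$, consider the point $s+\tau G_S^{-1}s$ supported on $S$. It has signs $s$ and residual $c-\tau d$. The correlations on $S$ are $hs$. The correlation with $a_j$ is $1-\tau a_j^Td$, which lies in $(-h,h)$. Those outside $T$ also lie in $(-h,h)$. Hence this point is the unique optimum.

At $h'=1+\tau$, consider the point $(s,0)-\tau G_T^{-1}\tilde s$ supported in $T$. The correlations of its residual are $h'\tilde s$ on $T$ and lie in $(-h',h')$ outside $T$. Its signs on $S$ are $s$. By the partitioned inverse formula, its $j$th entry is

$$\tau\,\frac{a_j^Td-1}{\|(I-P_S)a_j\|_2^2}>0 .$$

It is thus the unique optimum, and it has $|S|+1$ nonzero entries. All the inequalities used are strict, so both signed supports persist under small changes of $b$. This proves 1).

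For 2), let $x_o$ equal $s$ on $S$ and zero elsewhere. It is recovered by (LP) since $\nu(S)<1/2$. For $b=Ax_o$, an optimum of (QP) with the same support and signs would have a residual $r$ in the range of $A_S$ with $A_S^Tr=hs$. Then $r=hd$ and $a_j^Tr>h$, contrary to (2). □

## IV. Behavior of Random Sets of Atoms

Throughout this section, $L=\ln(2m)$, $k$ is an integer, and we assume that

$$0<\delta\le\tfrac1{10},\quad ML\le(\delta/5)^4,\quad k>1/M,\quad A\text{ has no obstruction of size at most }k. \tag{4}$$

Since $L>1$, we have $M\le\delta^4/625$.

### A. Preliminary Remarks

We call a set $U$

- *good* if $|U|\le k$ and $\nu(U)<\frac12-M$;
- *safe* if $|U|\le k-1$ and $\nu(U)<\frac12-2M$.

A safe set is good, and by (3) it remains good when any one index is added.

Let $U$ be good and $j\notin U$. Then $\nu(U+j)<1/2$, and $(U,j)$ is not an obstruction. This gives the first of the following bounds on $w=w(U,j)$:

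$$\|w\|_1\le1,\qquad\|w\|_\infty\le2M,\qquad\|P_Ua_j\|_2^2\le M. \tag{5}$$

The second follows from $w=A_U^Ta_j-(G_U-I)w$, and the third from $\|P_Ua_j\|_2^2=a_j^TA_Uw$. If instead $j\in U$, then $w_i(U,j)=0$ for $i\ne j$.

Set $\rho=\frac12-\delta$ and $K=(1-\delta)k$, and let

$$D=\Big\{\pi\in[0,\rho]^m:\ \sum_i\pi_i\le K\Big\}.$$

A random set $U$ *of density $\pi$* contains each index $i$ independently with probability $\pi_i$. For such a set, define $v_{jj}(\pi)=0$ and

$$v_{ij}(\pi)=\mathbb E\big[\,|w_i(U+i,j)|\,\mathbf 1\{U+i\text{ good}\}\big],\qquad i\ne j,$$

where the product is zero when the indicator is. The set $U+i$ is independent of the event $i\in U$. Thus, for $i\neq j$,

$$\pi_iv_{ij}(\pi)=\mathbb E\big[\,|w_i(U,j)|\,\mathbf 1\{i\in U,\ U\text{ good}\}\big].$$

It follows from (5) that for all $j$

$$0\le v_{ij}(\pi)\le2M,\qquad\sum_i\pi_i\,v_{ij}(\pi)\le1. \tag{6}$$

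### B. Doubling the Density

We use the contraction principle [4, Sec. 4.2] in the following form. If the $\sigma_i$ are independent uniform signs and $\mathcal T\subset\mathbb R^m$ is bounded, then

$$\mathbb E\sup_{t\in\mathcal T}\sum_i\sigma_i|t_i|\le\mathbb E\sup_{t\in\mathcal T}\sum_i\sigma_it_i. \tag{7}$$

*Proposition 1:* Under (4), a random set of any density $\pi\in D$ is safe with probability at least $1-\delta$.

*Proof:* The empty set is safe, so the statement holds for the density $2^{-\ell}\pi$ when $\ell$ is large. It therefore suffices to deduce it for any $\pi\in D$ from the assumption that a set $U'$ of density $\pi/2$ is safe with probability at least $1/2$.

Define an $(m,m)$-matrix $B$ with zero diagonal by

$$B_{ij}=\mathbb E\big[w_i(U'+i,j)\ \big|\ U'\text{ safe}\big],\qquad i\ne j.$$

We have $|B_{ij}|\le2M$ by (5), and $|B_{ij}|\le2v_{ij}(\pi/2)$ by the assumption on $U'$. Hence (6) gives $\sum_i\pi_i|B_{ij}|\le4$, and so

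$$\sum_i\pi_iB_{ij}^2\le8M\qquad\text{for all }j. \tag{8}$$

If $Az=0$ and $U'$ is safe, the $i$th entry of the equation $A_{U'+i}^+Az=0$ reads

$$z_i+\sum_{j\ne i}w_i(U'+i,j)z_j=0.$$

Taking conditional expectations shows that $z=-Bz$ for every null vector $z$.

Now let $U$ have density $\pi$, and let $\xi_i=\mathbf 1\{i\in U\}$. For a null vector with $\|z\|_1\le1$,

$$\|z_U\|_1=\sum_i\pi_i|z_i|+\sum_i(\xi_i-\pi_i)|(Bz)_i|.$$

Consequently $\nu(U)\le\rho+Z$, where

$$Z=\max_{\|z\|_1\le1}\ \sum_i(\xi_i-\pi_i)|(Bz)_i|\ \ge0 .$$

We symmetrize with an independent copy of $\xi$, and then apply (7) conditionally on $\xi$. This gives

$$\mathbb EZ\le2\,\mathbb E\max_{\|z\|_1\le1}\sum_i\sigma_i\xi_i|(Bz)_i|\le2\,\mathbb E\max_j|g_j|,\qquad g_j=\sum_i\sigma_i\xi_iB_{ij}.$$

Take $\lambda=\sqrt{L/(8M)}$, so that $\lambda|B_{ij}|\le1$. Since $\cosh t-1\le t^2$ on $[-1,1]$, (8) yields

$$\mathbb Ee^{\pm\lambda g_j}=\prod_i\big(1+\pi_i(\cosh(\lambda B_{ij})-1)\big)\le e^{8M\lambda^2}.$$

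Summing these $2m$ bounds and using Jensen's inequality, we get $\mathbb E\max_j|g_j|\le L/\lambda+8M\lambda$. Therefore

$$\mathbb EZ\le4\sqrt{8ML}\le0.46\,\delta^2 .$$

By Markov's inequality,

$$\Pr\{\nu(U)\ge\tfrac12-2M\}\le\Pr\{Z\ge\delta-2M\}\le\delta/2 .$$

The mean and the variance of $|U|$ are at most $K$. By Chebyshev's inequality,

$$\Pr\{|U|\ge k\}\le\frac1{\delta^2k}<\frac M{\delta^2}\le\delta/2 .$$

So $U$ is safe with probability at least $1-\delta$. □

### C. Choosing the Density

For each atom we now build a vector that is almost orthogonal to all the other atoms. It is the average residual of that atom after projection on a random set, with a density adapted to the atom.

*Proposition 2:* Under (4), for each $j$ there is a vector $y_j$ with $y_j^Ta_j=1$ and

$$\sum_{i\ne j}(y_j^Ta_i)^2\le(1+13\delta)\max\Big\{M,\ \frac m{k^2}\Big\}.$$

*Proof:* Let $D_j=\{\pi\in D:\pi_j=0\}$ and $v(\pi)=(v_{ij}(\pi))_i$. The map $v$ is polynomial in $\pi$. By Brouwer's theorem, the map sending $\pi$ to the Euclidean projection of $\pi+v(\pi)$ on $D_j$ has a fixed point. Fix such a point $\pi$ and write $v=v(\pi)$. The characterization of the projection gives $v^T\pi'\le v^T\pi$ for all $\pi'\in D_j$.

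Put $\gamma=\max\{v_i:\pi_i<\rho\}$. This is well defined and nonnegative because $\pi_j=v_j=0$. If $\gamma>0$, it is attained at some $i\ne j$, and two facts follow:

- $\sum_l\pi_l=K$, since otherwise raising $\pi_i$ would increase $v^T\pi$.
- $v_l\ge\gamma$ whenever $\pi_l>0$, since otherwise moving mass from $l$ to $i$ would increase $v^T\pi$.

Set $t=K\gamma$. Whether or not $\gamma$ is zero, (6) now gives

$$\sum_i\pi_i(v_i-\gamma)\le1-t, \tag{9}$$

and every term on the left is nonnegative. In particular, $0\le t\le1$.

With $U$ of density $\pi$, define

$$y=\mathbb E\big[\mathbf 1\{U\text{ safe}\}\,(I-P_U)a_j\big].$$

Since $j\notin U$, Proposition 1 and (5) give

$$y^Ta_j\ge(1-\delta)(1-M). \tag{10}$$

Let $i\ne j$ and let $U$ be safe. If $i\in U$, then $a_i^T(I-P_U)a_j=0$. If $i\notin U$, then $U+i$ is good and

$$a_i^T(I-P_U)a_j=w_i(U+i,j)\,\|(I-P_U)a_i\|_2^2 .$$

Using again the independence of $U+i$ from the event $i\in U$, we obtain

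$$|y^Ta_i|\le(1-\pi_i)v_i .$$

If $\pi_i<\rho$, the square of the right-hand side is at most $\gamma^2$. If $\pi_i=\rho$, then $\gamma\le v_i\le2M$, and

$$(1-\rho)^2v_i^2\le\gamma^2+\frac{(1-\rho)^2}{\rho}\,(2M+\gamma)\,\pi_i(v_i-\gamma).$$

Since $K>1/(2M)$, we have $2M+\gamma\le2M(1+t)$. Summing over $i$ and using (9),

$$\sum_{i\ne j}(y^Ta_i)^2\le t^2\frac m{K^2}+(1-t^2)\frac{2(1-\rho)^2}{\rho}M\le\frac{(1+2\delta)^2}{1-2\delta}\max\Big\{M,\frac m{k^2}\Big\}.$$

The last step uses $2(1-\rho)^2/\rho=(1+2\delta)^2/(1-2\delta)\ge(1-\delta)^{-2}$.

Set $y_j=y/(y^Ta_j)$. By (10), the factor in front of the maximum becomes at most

$$\phi(\delta)=\frac{(1+2\delta)^2}{(1-2\delta)(1-\delta)^2(1-\delta^4/625)^2}.$$

On $[0,\frac1{10}]$, $\phi$ is a product of positive increasing convex functions and is therefore convex. Since $\phi(0)=1$ and $\phi(\frac1{10})<2.3$, we have $\phi(\delta)\le1+13\delta$. □

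## V. Limits to the Monotonicity of (QP)

### A. General Bound

*Theorem 1:* Let $0<\delta\le\frac1{10}$, and let the dictionary $A$ satisfy $M\ln(2m)\le(\delta/5)^4$. If

$$\frac mn>1+(1+13\delta)M, \tag{11}$$

then $A$ has an obstruction of size at most

$$k=1+\left\lfloor\sqrt{(1+13\delta)\,\frac{nm}{m-n}}\right\rfloor .$$

In particular, $\kappa(A)\le k$.

*Proof:* Take any vectors $y_j$ with $y_j^Ta_j=1$. The matrix $H=(y_j^Ta_i)$ has trace $m$ and rank at most $n$. Its trace is at most the sum of its singular values, so $m^2\le n\|H\|_F^2$. Hence

$$\frac{m-n}n\le\max_j\sum_{i\ne j}(y_j^Ta_i)^2. \tag{12}$$

By (11) and the choice of $k$,

$$(1+13\delta)\max\Big\{M,\frac m{k^2}\Big\}<\frac{m-n}n. \tag{13}$$

The choice $y_j=a_j$ in (12) gives $(m-n)/n\le mM^2$, and with (13) this implies $k>1/M$.

If there were no obstruction of size at most $k$, then (4) would hold. The vectors of Proposition 2 would then contradict (12) and (13). The bound on $\kappa(A)$ follows from Lemma 3. □

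By part 2) of Lemma 3, the same hypotheses also yield a vector with at most $k$ nonzero entries that (LP) recovers, but whose signed support (QP) misses for every $h>0$, even without noise.

### B. Nearly Square Dictionaries

The coefficient of $M$ in (11) cannot be taken smaller than one.

*Theorem 2:* Let $q\ge2$ be even and let $n$ be a multiple of $q$. There is a dictionary with $M=1/q$ and $m=(1+M)n$ such that, for every $b$, the optimum of (QP) is unique for all $h>0$ and its support is nonincreasing in $h$. In particular, $\kappa(A)=\infty$.

*Proof:* Place a regular simplex, consisting of $q+1$ unit vectors with inner products $-1/q$, in each of $n/q$ orthogonal subspaces of dimension $q$. Since (QP) separates over these subspaces, it suffices to treat one simplex. Its null space is spanned by the all-ones vector $\mathbf 1$.

If $x$ is an optimum, then $t=0$ minimizes $\|x+t\mathbf 1\|_1$. As $q+1$ is odd, this function has a unique minimizer, namely minus the median of the entries of $x$. Any two optima differ by a null vector, so the optimum is unique, and its median is zero. It therefore has at most $q/2$ positive and at most $q/2$ negative entries, and its atoms are linearly independent.

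Let $S'$ be a subset of its support, with $p_+$ positive and $p_-$ negative signs, and let $d=(A_{S'}^+)^Ts_{S'}$. The vector $A_{S'}^Ta_j$ is the same for all $j\notin S'$, and hence so is $a_j^Td$. From $\sum_ja_j=0$ we obtain

$$|s_{S'}^Tw(S',j)|=|a_j^Td|=\frac{|p_+-p_-|}{q+1-p_+-p_-}<1,$$

because $2\max(p_+,p_-)\le q$. Lemma 2 thus applies at every $h$. □

These dictionaries satisfy $M\ln m\to0$ whenever $q/\ln n\to\infty$. They also show why Definition 2 must involve (LP). If $S$ consists of $q$ atoms of one simplex and $j$ is the remaining one, then $\|w(S,j)\|_1=q$. Yet no rebound ever occurs.

### C. Highly Redundant Dictionaries

To approach the level $k$ of Theorem 1, we keep a fixed fraction of the atoms of an incoherent dictionary.

*Proposition 3:* For each $0<\delta\le\frac1{10}$ there is $c_\delta>0$ with the following property. Any family of $N$ unit vectors with coherence at most $\mu>0$, where $\mu\ln^2(2N)\le c_\delta$, has a subfamily of at least $\lfloor\delta^3N/80\rfloor$ vectors within which $A_S$ has full column rank and

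$$\|w(S,j)\|_1<1\qquad\text{whenever }|S|\le(1-\delta)/\mu\text{ and }j\notin S. \tag{14}$$

*Proof:* Write the Gram matrix of the family as $I+\Gamma$, and set

$$p=\frac{\delta^3}{80},\qquad q=\Big\lceil\frac4{\delta\mu}\Big\rceil\le\frac5{\delta\mu},\qquad t=\lceil512\,\delta^{-2}\ln(4N)\rceil .$$

Let $\mathcal F$ be the set of vectors $\Gamma u'$, where $u'$ is an average of $t$ vectors each equal to zero or to a signed coordinate vector. Then $|\mathcal F|\le(2N+1)^t$, and $\|f\|_\infty\le\mu$ for all $f\in\mathcal F$.

Any $u$ with $\|u\|_1\le1$ is the mean of a random vector that is zero or a signed coordinate vector. Average $t$ independent copies of it to form $u'$. By Hoeffding's inequality, a given entry of $\Gamma(u-u')$ exceeds $\delta\mu/16$ in absolute value with probability at most $2e^{-t\delta^2/512}\le1/(2N)$. Hence for each such $u$ there is an $f\in\mathcal F$ with

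$$\|\Gamma u-f\|_\infty\le\delta\mu/16. \tag{15}$$

For $f\in\mathcal F$, let $T(f)$ index its $\min(q,N)$ entries of largest absolute value. Let $\tau(f)$ be the largest absolute value outside $T(f)$, or zero if there is none.

Keep each index independently with probability $p$, and call the result $V$. By Chernoff's bound,

$$\Pr\{|V\cap T(f)|>2pq\}\le e^{-pq/3}\le e^{-\delta^2/(60\mu)}.$$

For $c_\delta$ small enough, the sum of these probabilities over $\mathcal F$ is less than $1/2$. Also, $|V|\ge\lfloor pN\rfloor$ with probability at least $1/2$. We can thus fix $V$ of at least this size such that $|V\cap T(f)|\le2pq$ for all $f\in\mathcal F$.

We claim that all eigenvalues of $G_S$ exceed $1-\delta$ when $S\subseteq V$ and $|S|\le1/\mu$. Suppose not, and let $x$ be an offending eigenvector, extended by zeros and scaled so that $\|x\|_1=1$. On $S$ we have $\Gamma x=-\lambda x$ with $\lambda\ge\delta$. Hence

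$$\|x\|_\infty\le\mu/\delta,\qquad x^T\Gamma x\le-\delta/|S|\le-\delta\mu .$$

For every $f\in\mathcal F$, it follows that

$$x^Tf\le\tau(f)+2pq\,\mu^2/\delta\le\tau(f)+\delta\mu/8 .$$

Let $Q=\{y:\|y\|_1\le1,\ \|y\|_\infty\le1/q\}$. The vector $y$ equal to $\mathrm{sign}(f)/q$ on $T(f)$ and to zero elsewhere lies in $Q$ and satisfies $y^Tf\ge\tau(f)$. Together with (15), this gives

$$\max_{\|u\|_1\le1}\ \min_{y\in Q}\ (x-y)^T\Gamma u\le\delta\mu/4 .$$

By the minimax theorem, a single $y\in Q$ satisfies $\|\Gamma(x-y)\|_\infty\le\delta\mu/4$. For this $y$,

$$y^T\Gamma y=x^T\Gamma x+(y+x)^T\Gamma(y-x)\le-\delta\mu/2 .$$

But $I+\Gamma$ is positive semidefinite, so $y^T\Gamma y\ge-\|y\|_2^2\ge-1/q\ge-\delta\mu/4$. This contradiction proves the claim.

Finally, for nonempty $S$ as in (14),

$$\|w(S,j)\|_1\le\sqrt{|S|}\,\|G_S^{-1}\|_2\,\|A_S^Ta_j\|_2<\frac{|S|\mu}{1-\delta}\le1.\qquad\square$$

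*Theorem 3:* Let $n\to\infty$ through powers of four, with $m/n\to\infty$ and $m/n^2\to0$. Among the $(n,m)$-dictionaries with $M\le1/\ln^2m$,

$$\max_A\ \kappa(A)=(1+o(1))\sqrt n .$$

*Proof:* Fix $\delta$. For large $n$, Theorem 1 applies to every dictionary in this class, and $nm/(m-n)=(1+o(1))n$. Letting $\delta$ tend to zero gives the upper bound.

For the lower bound we use the Kerdock construction [5]. When $n$ is a power of four, $\mathbb R^n$ contains $n/2+1$ orthonormal bases such that vectors from different bases have inner products $\pm n^{-1/2}$. Apply Proposition 3 to their union, with $\mu=n^{-1/2}$. For large $n$ the subfamily has at least $m$ vectors, and any $m$ of them satisfy (14). By Lemma 2, the resulting dictionary has $\kappa(A)>(1-\delta)\sqrt n$. □

In this range of $m$, (12) with $y_j=a_j$ forces $M\ge(1-o(1))/\sqrt n$. The right-hand side of (1) is then at most $(\frac12+o(1))\sqrt n$, and it reaches this value on subfamilies of the Kerdock bases. The optimum in Theorem 3 is asymptotically twice as large.

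## VI. Conclusion

### A. Summary

When $M\ln m\to0$, monotonicity along every path is possible at redundancy $1+M$ and impossible beyond $1+(1+o(1))M$. Beyond that redundancy, the lowest rebound of every dictionary satisfies

$$\frac12\Big(1+\frac1M\Big)\le\kappa(A)\le(1+o(1))\sqrt{\frac{nm}{m-n}} .$$

The left inequality is that of [1]. The right-hand side is asymptotically the reciprocal of the Welch bound [6] on $M$. For dictionaries in this regime whose coherence asymptotically meets the Welch bound, the two sides thus differ by a factor of $2+o(1)$.

### B. Comparison With Other Methods and Results

Earlier positive results take two forms. The first assumes sparsity of the type (1), as in [1] and in the $k$-step property of Donoho and Tsaig [7]. The second assumes full column rank. It includes the positive cone condition of Efron *et al.* [8] and its relation to diagonal dominance of $(A^TA)^{-1}$, developed by Hastie *et al.* [9] and by Duan *et al.* [10]. Lemma 3 is a local version of that relation, with the reachability condition that redundancy requires. The gap between separability and recovery by (LP) was studied geometrically by Plumbley [11], and $\max_j\|w(S,j)\|_1$ is the quantity in Tropp's exact recovery condition [12].

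The closest negative results exhibit particular bad dictionaries. Examples are the sharpness of (1) for sparse recovery [13] and the exponentially long paths of Mairal and Yu [14]. Theorem 1 applies to every sufficiently incoherent dictionary that satisfies (11). We know of no published bound of this kind on the redundancy of a monotone dictionary or on the level of its lowest rebound. For restricted isometries, by contrast, the square-root limit can be passed by random matrices [2] and by explicit ones [15].

Several tools are borrowed. Inequality (12) is the trace argument behind the Welch bound, in the form used for perturbed identity matrices [16]. Certifying the null space property with a matrix $Y^TA$ close to the identity is an idea of Juditsky and Nemirovski [17]. Symmetrization and contraction were used by Talagrand [18] to sample coordinates in subspaces of $\ell_1$, and controlling a denser sample by a sparser one is reminiscent of [19]. Proposition 3 combines Maurey's sampling method [2, Ch. 12] with the minimax proof of the dense model theorem [20]. The central new step is Proposition 1, in which the absence of obstructions supplies the certificates for the next density.

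### C. Extensions

The constants in Theorem 1 have not been optimized, and the result is of interest for large dictionaries. It concerns the worst observation: rebounds occur on an open set of vectors $b$, but we do not estimate the probability of this set. For bounded $m/n$, we have not shown that the constant in the rebound level is optimal.

Some assumption on the coherence is necessary. Take $q\ge3$ equally spaced lines in the plane, with one atom on each. At most two atoms attain equality in (2), so the optimum is unique and has at most two nonzero entries. By Lemma 2, their number never increases with $h$. Orthogonal sums of such planes have $\kappa(A)=\infty$, redundancy $q/2$, and $M=\cos(\pi/q)$. We do not know whether the assumption that $M\ln m$ is small can be weakened to the assumption that $M$ is small.
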